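# WHEN AVERAGING HURTS: A SHARP CRITERION FOR COMMUNICATION SCHEDULES IN TWO-TIME-SCALE STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In local two-time-scale stochastic approximation, each agent updates a slow and a fast variable, and the agents periodically average both. We ask what happens when the two variables are averaged on different schedules. Identical agents that converge without communication, and also with full communication, can diverge when the fast variable is averaged often and the slow one rarely. For separated polynomial step sizes, we determine exactly which schedules allow this failure. Each schedule has an explicit exposure index. If the index is zero, every problem satisfying standard monotonicity assumptions converges at the usual polynomial rate, and smooth problems keep their linear speedup. If it is positive, a smooth three-dimensional problem diverges almost surely. The criterion covers server averaging and gossip over directed, time-varying graphs. We also characterize, up to a borderline case, the linear problems that tolerate every server schedule.

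## 1 INTRODUCTION

Two-time-scale stochastic approximation (TTSA) looks for a common zero of two operators $f$ and $g$ through the recursion

$$x_{k+1}=x_k+\alpha_k\big(f(x_k,y_k)+\xi_k\big),\qquad y_{k+1}=y_k+\beta_k\big(g(x_k,y_k)+\psi_k\big).\tag{1}$$

The fast variable $y\in\mathbb R^{d_1}$ tracks the zero $y^*(x)$ of $g(x,\cdot)$. The slow variable $x\in\mathbb R^{d_0}$ then follows $f(x,y^*(x))$. Many minimax, bilevel and actor-critic methods have this form.

Anonymous (n.d.), which we call the EF-TTSA paper, studies the robustness of (1) to compression, local updates and delays. It always perturbs the two sequences in the same way. In its local method, $n$ agents average both variables every $K$ steps.

Since the variables move at different speeds, they need not share a schedule. An obvious way to save communication is to send the slow variable less often. This leads to our question:

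> *For which pairs of schedules, one for the slow variable and one for the fast variable, does local TTSA converge?*

The agents solve the same problem, and each of them would converge alone, so one might expect every pair to work. However, the standard assumptions make $x$ stable only through the response of $y$. Averaging $y$ erases each agent's response to its own slow variable. We determine exactly how much of this can be tolerated.

### 1.1 MAIN CONTRIBUTIONS

**1) A one-step inequality for two schedules.** We construct a Lyapunov function whose only communication error is the slow disagreement multiplied by an explicit *exposure* (Lemma 1). If $x$ is always averaged at least as strongly as $y$, the exposure vanishes. This gives an $\mathcal O(1/T)$ last-iterate bound that does not depend on the communication interval (Theorem 1).

**2) A necessary and sufficient condition on schedules.** The exposure defines an index $\mathcal E\in[0,1]$. If $\mathcal E=0$, every admissible problem converges (Theorem 2). If $\mathcal E>0$, the network average diverges almost surely on some admissible problem (Theorem 3). For communication intervals $k^{\gamma_x},k^{\gamma_y}$ and step sizes $\alpha_k\asymp k^{-p}$, $\beta_k\asymp k^{-q}$, divergence is possible exactly when $\gamma_x>p$ and $\gamma_y\le q$.

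**3) A criterion on linear problems.** Stability under all server schedules is decided by the Lyapunov exponent of a one-parameter matrix family that comes from periodic averaging (Theorem 4). An intermediate averaging frequency can fail even when both extremes succeed.

### 1.2 RELATED WORK

#### 1.2.1 DISTRIBUTED TWO-TIME-SCALE STOCHASTIC APPROXIMATION

For a common period $K$, the EF-TTSA paper gives an $\mathcal O(1/T+K^2/T^2)$ bound on a weighted average of the errors. Doan & Romberg (2020) allow two different graphs in linear TTSA with agent-dependent offsets, and use both graphs at every step. Xiong et al. (2024) share only the slow variable, for personalization. Bianchi et al. (2013) allow vanishing communication rates in single-time-scale SA. These works give sufficient conditions. We know of no earlier necessary and sufficient condition on pairs of schedules.

Separate periods for parameters and momenta appear in Iacob et al. (2025). In experiments with federated GANs, which lie outside our assumptions, Fan & Liu (2020) found that synchronizing only the discriminator did much worse than synchronizing only the generator.

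We handle noise with the filtering device of Bravo & Cominetti (2024), which Chandak (2025) brought to single-agent TTSA. Comparison with a linearized recursion is also standard (Mokkadem & Pelletier, 2006).

#### 1.2.2 DIFFUSION-DRIVEN INSTABILITY

The failure mechanism is that of Turing (1952): a stable activator-inhibitor system can become unstable when the inhibitor diffuses faster than the activator. Othmer & Scriven (1971) studied it on networks. Our contribution is the exact criterion for time-varying communication in nonlinear stochastic approximation.

Chitour et al. (2023) bound the Lyapunov exponent of singularly perturbed switching systems, using reduced matrices that arise from fast periodic switching. Section 6 uses this idea and shows that, in our setting, a single explicit curve of such matrices gives the exact answer.

## 2 PRELIMINARIES

We place the solution at the origin, so that $x^*=0$, $y^*(0)=0$ and $f(0,0)=0$. Write $h(x)=f(x,y^*(x))$.

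**Assumption 1.** *Each $g(x,\cdot)$ has a unique zero $y^*(x)$. For some $L\ge1$, the map $y^*$ is $L$-Lipschitz, and $f,g$ are $L$-Lipschitz with respect to $\|x\|+\|y\|$.*

**Assumption 2.** *There are $\lambda_f,\lambda_g>0$ such that, for all $x,y$,*
$$\langle x,h(x)\rangle\le-\lambda_f\|x\|^2,\qquad \langle y-y^*(x),g(x,y)\rangle\le-\lambda_g\|y-y^*(x)\|^2 .$$

**Assumption 3.** *The noise pairs $(\xi_{k,i},\psi_{k,i})$ are independent over times $k$ and agents $i$. They have mean zero, and $\|\xi_{k,i}\|,\|\psi_{k,i}\|\le\sigma$.*

**Remark 1.** These are the assumptions of the EF-TTSA paper, without differentiability of $y^*$.

The step sizes are
$$\alpha_k=a(k+\kappa)^{-p},\qquad\beta_k=b(k+\kappa)^{-q},\qquad 0<q\le p\le1,$$
with $\kappa\ge1$ and $\alpha_0\le\beta_0\le1$. Put
$$\varepsilon_k=\alpha_k/\beta_k,\qquad \mu=\lambda_f/4,\qquad \mathcal T(s,t)=\sum_{k=s}^{t-1}\alpha_k .$$
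We call the step sizes *separated* if $q<p$ and, when $p=1$, also $a\lambda_f\ge8$.

### 2.1 A MOTIVATING EXAMPLE

Gradient descent-ascent on $-x^2/2+2xy-y^2$, with ascent step $\beta_k/2$, is (1) with
$$f(x,y)=x-2y,\qquad g(x,y)=x-y .$$
Here $y^*(x)=x$ and $h(x)=-x$, so Assumptions 1-2 hold.

Suppose two agents average $y$ at every step and never average $x$. Then $x_{k,1}-x_{k,2}$ is multiplied by $1+\alpha_k$ at each step, and fresh noise is added. With nondegenerate noise, its variance tends to infinity for every choice of step sizes above.

## 3 LOCAL TTSA WITH TWO SCHEDULES

Stack the agents' variables as $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$, with norm $\|X\|^2=\frac1n\sum_i\|x_i\|^2$. The maps $f,g,y^*$ act agent by agent, and $n\times n$ matrices act on the agent index. Let $J=\frac1n\mathbf 1\mathbf 1^\top$ and $X^\perp=X-JX$. We write $\bar x_k,\bar y_k$ for the network averages.

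---
**Algorithm 1** Local TTSA with Two Schedules

1: **Initialization:** a common point $(x_0,y_0)$ and mixing matrices $\{P_k,Q_k\}$
2: **for** $k=0,1,\dots$ **do**
3: $\quad X_{k+1}=P_k\big(X_k+\alpha_k(f(X_k,Y_k)+\xi_k)\big)$
4: $\quad Y_{k+1}=Q_k\big(Y_k+\beta_k(g(X_k,Y_k)+\psi_k)\big)$
5: **end for**

---

**Assumption 4.** *The matrices $P_k,Q_k$ are deterministic and doubly stochastic. There are strengths $\theta_k,\eta_k\in[0,1]$ and a constant $\chi\ge1$ such that every unit vector $v\perp\mathbf 1$ satisfies*
$$(1-\theta_k)^\chi\le\|P_kv\|\le1-\theta_k,\qquad\|P_kv-v\|\le\chi\theta_k,$$
$$\|Q_kv\|\le1-\eta_k,\qquad\|Q_kv-v\|\le\chi\eta_k .$$

A *server schedule* has $P_k=(1-\theta_k)I+\theta_kJ$ and $Q_k=(1-\eta_k)I+\eta_kJ$, so $\chi=1$. Periodic global averaging is the case $\theta_k=\eta_k=\mathbb 1\{K\text{ divides }k+1\}$.

Lazy gossip is also covered. Let $W_k$ be doubly stochastic with $\|W_k-J\|\le w<1$ and $\|W_k-I\|\le\frac12$, and let $s_k\in[0,1]$. Then $P_k=(1-s_k)I+s_kW_k$ satisfies the assumption with $\theta_k=(1-w)s_k$ and $\chi=1/(1-w)$. The matrices $Q_k$ may use other graphs.

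Define the **exposure** $u_k\in[0,1]$ by $u_0=0$ and
$$u_{k+1}=\nu_k+(1-\nu_k)(1-\beta_k)u_k,\qquad \nu_k=(\eta_k-\theta_k)_+ .\tag{2}$$
It rises when $y$ is averaged more strongly than $x$, and it decays on the fast time scale.

Call an interval $[s,t)$ *short* if $\prod_{k=s}^{t-1}e^{-\alpha_k}(1-\theta_k)\ge1/s$. The **exposure index** is
$$\mathcal E=\limsup_{s\to\infty}\ \frac1{\log s}\ \max_{t:\,[s,t)\text{ short}}\ \sum_{k=s}^{t-1}\alpha_ku_k\ \in[0,1].\tag{3}$$
It depends only on the schedule and the step sizes.

We first study a deterministic recursion with perturbations of size $r_k=\|d_k\|+\|e_k\|$:
$$X_{k+1}=P_k\big(X_k+\alpha_k(f(X_k,Y_k)+d_k)\big),\quad Y_{k+1}=Q_k\big(Y_k+\beta_k(g(X_k,Y_k)+e_k)\big).\tag{4}$$
Suppressing the index $k$, define
$$V=\|X\|,\quad D=\|X^\perp\|,\quad Z=\|Y-y^*(X)\|,\quad \bar Z=\|Y-y^*(JX)\|,\quad N=V+\bar Z .$$
Then $D\le V$ and $|Z-\bar Z|\le LD$, and $N$ is comparable to $\|X\|+\|Y\|$. With $\omega=4L/\lambda_g$, put
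$$S=(1-u)(Z+2\chi LD)+u\bar Z,\qquad\Psi=V+\omega\varepsilon S,\qquad\Phi=D+\omega\varepsilon\bar Z .$$
The quantity $S$ interpolates between tracking an agent's own slow variable and tracking the average. Its weights are chosen so that mixing never increases it.

**Lemma 1.** *Suppose Assumptions 1, 2 and 4 hold. There are $c_0,C>0$, depending only on $L,\lambda_f,\lambda_g,\chi$, such that whenever $\beta_k,\varepsilon_k\le c_0$, every solution of (4) satisfies*
$$\Psi_{k+1}\le(1-\mu\alpha_k)\Psi_k+C\alpha_k(u_kD_k+r_k),\tag{5}$$
$$\bar Z_{k+1}\le(1-\lambda_g\beta_k/4)\bar Z_k+C\beta_k(V_k+r_k),\tag{6}$$
$$\Phi_{k+1}\le(1-\theta_k)\big[(1+C\alpha_k)\Phi_k+C\alpha_k(\varepsilon_kN_k+r_k)\big]+\theta_k\omega\varepsilon_kN_{k+1}.\tag{7}$$

We take $c_0$ small enough that $\mu c_0\le\min\{1,\lambda_g/8\}$. Let $k_0$ be an index such that
$$\beta_k\le c_0,\qquad\varepsilon_k\le c_0,\qquad\mu\alpha_k\ge\frac2{k+\kappa}\qquad\text{for all }k\ge k_0.\tag{8}$$
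Such an index exists for separated step sizes. For $p=q=1$ one can take $k_0=0$, provided $a\ge8/\lambda_f$, $b\ge a/c_0$ and $\kappa\ge b/c_0$.

**Theorem 1.** *Suppose Assumptions 1-4 and (8) hold, and $\eta_k\le\theta_k$ for all $k$. Let $\Xi_k=\mathbb E[\|X_k\|^2+\|Y_k\|^2]$ for Algorithm 1. Then*
$$\Xi_T\le C\big(e^{-\mu\mathcal T(k_0,T)}\,\Xi_{k_0}+\sigma^2\beta_T\big)\qquad(T\ge k_0),$$
*where $C$ depends only on $L,\lambda_f,\lambda_g,\chi$.*

**Remark 2.** For periodic global averaging and $p=q=1$, this is a last-iterate $\mathcal O(1/T)$ bound. Neither the bound nor the step sizes involve $K$. The same bound holds if only $x$ is ever averaged.

## 4 CONVERGENCE FOR SCHEDULES OF INDEX ZERO

We now allow the fast variable to be averaged more strongly than the slow one. The main step is deterministic.

**Lemma 2.** *Suppose Assumptions 1, 2 and 4 hold, the step sizes are separated, and $\mathcal E=0$. For $\varrho\in[0,1]$ and $\delta>0$ there is a constant $C_\delta$ with the following property. Every solution of (4) on $k\ge k_0$ with $r_k\le R(k+\kappa)^{-\varrho}$ satisfies*
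$$N_k\le C_\delta(N_{k_0}+R)(k+\kappa)^{-\varrho+\delta}.$$

For a random sequence, write $w_k=\mathcal O^*(k^{-\varrho})$ if $\sup_{k\ge1}k^{\varrho-\delta}\|w_k\|$ has finite moments of all orders for every $\delta>0$. This gives both almost-sure and mean-square rates.

The next assumption holds, for example, when $f$ and $g$ are Lipschitz and are $C^2$ near the origin.

**Assumption 5.** *There are a matrix $A$ and a constant $L_2$ such that $\|(f,g)(z)-Az\|\le L_2\|z\|^2$ for all $z=(x,y)$.*

**Theorem 2.** *Suppose Assumptions 1-4 hold, the step sizes are separated, and $\mathcal E=0$.*

*(a) Algorithm 1 satisfies $\|X_k\|+\|Y_k\|=\mathcal O^*(k^{-q/2})$.*

*(b) Under Assumption 5, run any two schedules of index zero with the same noise. Their averages $(\bar x_k,\bar y_k)$ differ by $\mathcal O^*(k^{-q})$.*

*(c) Suppose in addition that the agents' noise sequences have the same law. Let $x_k^\circ$ be the slow iterate of one agent working alone. Then, for every $\delta>0$,*
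$$\big(\mathbb E\|\bar x_k\|^2\big)^{1/2}=n^{-1/2}\big(\mathbb E\|x_k^\circ\|^2\big)^{1/2}+\mathcal O(k^{-q+\delta}).$$

**Remark 3.** The exponent in (a) is optimal, because an isolated fast iterate can have variance of order $\beta_k$. When $q>p/2$, the errors in (b) and (c) are $o(\sqrt{\alpha_k})$, which is below the fluctuation scale of the slow iterate. Every schedule of index zero then has the linear speedup of full communication and inherits any central limit theorem for $\bar x_k/\sqrt{\alpha_k}$.

## 5 DIVERGENCE FOR SCHEDULES OF POSITIVE INDEX

Let $x=(x^{(1)},x^{(2)})\in\mathbb R^2$, $y\in\mathbb R$ and $\varphi(z)=\sqrt{1+z^2}-1$. For $\lambda,\rho>0$, consider
$$f(x,y)=\begin{pmatrix}-2\lambda x^{(1)}+\rho(x^{(1)}-y)\\ 2\lambda\big(\varphi(x^{(1)})-x^{(2)}\big)\end{pmatrix},\qquad g(x,y)=x^{(1)}-y.\tag{9}$$
The noises $\xi^{(1)}_{k,i}$ are independent and uniform on $[-1,1]$, and all other noises vanish.

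Here $y^*(x)=x^{(1)}$. Since $|\varphi(z)|\le|z|$, we have $\langle x,h(x)\rangle\le-\lambda\|x\|^2$. Thus Assumptions 1-3 and 5 hold with $\lambda_f=\lambda$ and $\lambda_g=1$. The pair $(X^{(1)},Y)$ evolves linearly, and the coordinate $x^{(2)}$ transfers its disagreement to the network average.

**Lemma 3.** *Suppose Assumption 4 holds, $n\ge2$, $q<p$ and $\mathcal E>0$. Fix $\lambda,m>0$. For all sufficiently large $\rho$ there are pairs $s'<t'$, with $s'$ arbitrarily large, such that the coefficient of $\xi^{(1)}_{s',1}$ in $(X^{(1)}_{t'})^\perp$ has norm at least $(t')^m$.*

**Theorem 3.** *Suppose Assumption 4 holds, $n\ge2$, $q<p$ and $\mathcal E>0$. For all $\lambda,m>0$ there is $\rho$ such that Algorithm 1 on problem (9) satisfies*
$$\limsup_{k\to\infty}k^{-m}\|\bar x_k\|=\infty\quad\text{almost surely}.$$
*This holds from every initial point, including the solution.*

Theorems 2 and 3 show that $\mathcal E=0$ is necessary and sufficient for convergence on the whole problem class. The index is easy to evaluate for the usual schedules.

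**Corollary 1.** *Let $q<p$, and consider server schedules with $\theta_k,\eta_k\in\{0,1\}$.*

*(a) Average each variable at times $t_1=1$, $t_{j+1}=t_j+\lceil t_j^\gamma\rceil$, where $\gamma=\gamma_x$ for $x$ and $\gamma=\gamma_y$ for $y$. The exponents lie in $[0,\infty]$, with $\infty$ meaning no averaging. Then $\mathcal E>0$ if and only if $\gamma_x>p$ and $\gamma_y\le q$.*

*(b) Average $y$ at every step, and average $x$ at an infinite sequence of times $t_1<t_2<\cdots$. Then $\mathcal E=0$ if and only if $\mathcal T(t_j,t_{j+1})=o(\log t_j)$.*

**Remark 4.** Part (a) gives the following picture. In the second row, adding communication destroys the guarantee.

| | $y$ averaged often ($\gamma_y\le q$) | $y$ averaged rarely ($\gamma_y>q$) |
|---|---|---|
| $x$ averaged often ($\gamma_x\le p$) | always converges | always converges |
| $x$ averaged rarely ($\gamma_x>p$) | **can diverge** | always converges |

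For $p<1$, part (b) locates the threshold exactly: the slow communication interval must be $o(\alpha_k^{-1}\log k)$.

## 6 LINEAR TTSA UNDER ARBITRARY SCHEDULES

We now fix the problem and vary the schedule. Let $f=A_{11}x+A_{12}y$ and $g=A_{21}x+A_{22}y$ satisfy Assumptions 1-2. For $K\in(0,\infty)$, define
$$M(K)=A_{11}+A_{12}\Big(\int_0^K\big(1-\tfrac rK\big)e^{rA_{22}}\,dr\Big)A_{21}.\tag{10}$$
This is the effective drift of the slow disagreement when $y$ is averaged about every $K/\beta_k$ steps. The family is bounded, because $\|e^{rA_{22}}\|\le e^{-\lambda_gr}$.

A *product of duration $T$* is a matrix $e^{t_mM(K_m)}\cdots e^{t_1M(K_1)}$ with $t_j>0$ and $\sum_jt_j=T$. By submultiplicativity, the limit
$$\Gamma=\lim_{T\to\infty}\frac1T\log\sup\{\|\Pi\|:\Pi\text{ is a product of duration }T\}$$
exists. When $d_0=1$, it equals $\sup_KM(K)$.

**Theorem 4.** *Let $q<p<1$ and $n\ge2$.*

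*(a) If $\Gamma<0$ and Assumption 3 holds, then $\mathbb E[\|X_k\|^2+\|Y_k\|^2]\le C\beta_k$ for every server schedule, with $C$ independent of the schedule.*

*(b) If $\Gamma>0$, take independent $\xi_{k,i}$ uniform on $[-1,1]^{d_0}$ and $\psi_{k,i}=0$. Then some server schedule with $\theta_k=0$ and $\eta_k\in\{0,1\}$ makes the iterates almost surely unbounded.*

**Remark 5.** For quadratic minimax problems, $A_{11}$ and $A_{22}$ are symmetric and $A_{12}=-A_{21}^\top$. Then $M(K)\preceq A_{11}$, and $M(K)\to A_{11}$ as $K\to0$. Hence $\Gamma=\lambda_{\max}(A_{11})$, so $\Gamma<0$ means strong convexity in $x$.

**Remark 6.** For general problems, strong monotonicity of $f(\cdot,y)$ does not suffice. Take $f=-x+6(y^{(2)}-y^{(1)})$ and $g=(x-y^{(1)},\,2(x-y^{(2)}))$. Then
$$M(K)=-1+3(1-e^{-K})^2/K .$$
This tends to $-1$ at both ends, but $M(1)>0.19$. Without slow averaging, the method is stable if $y$ is averaged always or never. It diverges if $y$ is averaged about every $1/\beta_k$ steps.

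## 7 CONCLUSION AND FUTURE WORK

With separated step sizes, a pair of schedules guarantees convergence of local TTSA exactly when its exposure index vanishes. Averaging only the slow variable is always safe, whereas averaging only the fast variable can cause divergence.

Our results concern agents with common operators and deterministic schedules. We leave open heterogeneous agents, the borderline case $\Gamma=0$, and an exact criterion for proportional step sizes.

## REFERENCES

Anonymous. Error-feedback meets stochastic approximation with two time scales. Manuscript, n.d.

M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 1992.

P. Bianchi, G. Fort and W. Hachem. Performance of a distributed stochastic approximation algorithm. *IEEE Trans. Inf. Theory*, 2013.

M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM J. Control Optim.*, 2024.

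S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375, 2025.

Y. Chitour, I. Haidar, P. Mason and M. Sigalotti. Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems. *Automatica*, 2023.

T. T. Doan and J. Romberg. Finite-time performance of distributed two-time-scale stochastic approximation. *L4DC*, 2020. arXiv:1912.10155.

C. Fan and P. Liu. Federated generative adversarial learning. arXiv:2005.03793, 2020.

A. Iacob et al. DES-LOC: Desynced low communication adaptive optimizers for training foundation models. Preprint, 2025.

A. Mokkadem and M. Pelletier. Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.*, 2006.

H. G. Othmer and L. E. Scriven. Instability and dynamic pattern in cellular networks. *J. Theor. Biol.*, 1971.

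I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

A. M. Turing. The chemical basis of morphogenesis. *Phil. Trans. R. Soc. B*, 1952.

G. Xiong, S. Wang, D. Jiang and J. Li. On the linear speedup of personalized federated reinforcement learning with shared representations. arXiv:2411.15014, 2024.

# APPENDIX

## A. PROOFS FOR SECTION 3

### A.1. PROOF OF LEMMA 1

Drop the index $k$. A prime denotes a value after the local step and before mixing. A plus denotes the value at time $k+1$.

**Local step.** We have $\|h(x)\|\le2L^2\|x\|$ and $\|g(x,y)\|\le L\|y-y^*(x)\|$. Expanding squares and using Assumption 2, for small $c_0$ we get
$$\|x+\alpha h(x)\|\le(1-\tfrac{\lambda_f}2\alpha)\|x\|,\qquad\|y+\beta g(x,y)-y^*(x)\|\le(1-\tfrac{\lambda_g}2\beta)\|y-y^*(x)\| .$$
The displacement $\Delta=\|X'-X\|$ satisfies $\Delta\le\alpha(2L^2V+LZ+r)\le C\alpha(N+r)$. By the triangle inequality,
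$$V^+\le V'\le(1-\tfrac{\lambda_f}2\alpha)V+\alpha LZ+\alpha r,\tag{11}$$
$$D'\le D+\alpha L(D+\bar Z)+\alpha r,\qquad D'\le D+\Delta,\qquad D^+\le(1-\theta)D',\tag{12}$$
$$Z'\le(1-\tfrac{\lambda_g}2\beta)Z+\beta r+L\Delta,\tag{13}$$
$$\bar Z^+\le\bar Z'\le(1-\tfrac{\lambda_g}2\beta)\bar Z+\beta LD+\beta r+L\Delta.\tag{14}$$
In (12) we subtracted the consensus vector $h(JX)$ from $f(X,Y)$. In (14) we compared $g(X,Y)$ with $g(JX,Y)$. We also used that $P$ and $Q$ are nonexpansive, preserve averages and fix consensus vectors.

**Mixing does not increase $S$.** Write
$$QY'-y^*(PX')=Q\big(Y'-y^*(X')\big)+(Q-I)y^*(X')+\big(y^*(X')-y^*(PX')\big).$$
Since $\|y^*(X')^\perp\|\le LD'$, Assumption 4 gives $Z^+\le Z'+\chi L(\eta+\theta)D'$. Put $H=Z+2\chi LD$. From $\eta+\theta\le\nu+2\theta$ and $|Z'-\bar Z'|\le LD'$ we obtain
$$H^+\le H'+\chi L\nu D',\qquad H'-\bar Z'\ge\chi LD'.$$
Let $u'=(1-\beta)u$ and $S'=(1-u')H'+u'\bar Z'$. By (2), $u^+=u'+\nu(1-u')$. Therefore
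$$S^+\le S'+\nu(1-u')\big(\chi LD'-H'+\bar Z'\big)\le S'.$$

**Conclusion.** We have
$$(1-u')H+u'\bar Z=S+\beta u(H-\bar Z)\le S+C\beta uD,\qquad(1-u')Z+u'\bar Z\ge Z-LuD .$$
Together with (12)-(14), these give
$$S^+\le S-\tfrac{\lambda_g}2\beta Z+C\beta(uD+r)+C\alpha(V+Z).$$
Multiply by $\omega\varepsilon$, add (11), and use $\varepsilon^+\le\varepsilon$:
$$\Psi^+\le\Psi-\tfrac{\lambda_f}2\alpha V-L\alpha Z+C\varepsilon\alpha(V+Z)+C\alpha(uD+r).$$
Since $\Psi\le V+C\varepsilon(V+Z)$, inequality (5) follows for small $c_0$.

Inequality (6) follows from (14) and $\Delta\le C\varepsilon\beta(N+r)$.

For (7), note that $\Phi^+\le(1-\theta)(D'+\omega\varepsilon\bar Z')+\theta\omega\varepsilon\bar Z^+$. Insert (14) and the first bound in (12). The term $\alpha L\bar Z$ is dominated by $-\omega\varepsilon\frac{\lambda_g}2\beta\bar Z=-2\alpha L\bar Z$, and (7) follows. $\square$

We will use $V\le\Psi\le CN$ and $\Phi\le CN$ without comment. Since $\mu\alpha_k\le\lambda_g\beta_k/8$, induction in (6) also gives the following fact, either pathwise or for $L^2$ norms.

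**(E)** If $\Lambda_{k+1}\ge(1-\mu\alpha_k)\Lambda_k$ and $V_k+r_k\le\Lambda_k$ on an interval starting at $s$, and $\bar Z_s\le\Lambda_s$, then $\bar Z_k\le C\Lambda_k$ on that interval.

### A.2. AN INTERMEDIATE LEMMA

**Lemma 4.** *Suppose Assumptions 1-4 and (8) hold. There is a random solution $(\hat X,\hat Y)$ of (4) on $k\ge k_0$ that agrees with Algorithm 1 at $k_0$, and for which*
$$w_k=r_k+\|X_k-\hat X_k\|+\|Y_k-\hat Y_k\|\quad\text{satisfies}\quad\mathbb P(w_k\ge t)\le4e^{-t^2/(C\sigma^2\beta_k)}.$$
*In particular, $\mathbb Ew_k^2\le C\sigma^2\beta_k$ and $w_k=\mathcal O^*(k^{-q/2})$.*

*Proof.* Let $U_{k_0}=W_{k_0}=0$ and
$$U_{k+1}=P_k\big((1-\mu\alpha_k)U_k+\alpha_k\xi_k\big),\qquad W_{k+1}=Q_k\big((1-\beta_k)W_k+\beta_k\psi_k\big).$$
Then $\hat X=X-U$ and $\hat Y=Y-W$ solve (4) with
$$d=f(X,Y)-f(\hat X,\hat Y)+\mu U,\qquad e=g(X,Y)-g(\hat X,\hat Y)+W .$$
Hence $w_k\le C(\|U_k\|+\|W_k\|)$.

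The vector $U_k$ is a sum of independent, centered, bounded vectors. The sum of their squared bounds is at most $v_k$, where $v_{k_0}=0$ and $v_{k+1}=(1-\mu\alpha_k)v_k+\sigma^2\alpha_k^2$. By (8),
$$\alpha_{k+1}/\alpha_k\ge1-1/(k+\kappa)\ge1-\mu\alpha_k/2 .$$
Induction gives $v_k\le2\sigma^2\alpha_k/\mu$. The same argument for $W_k$ gives the bound $2\sigma^2\beta_k$.

A Hilbert-space martingale whose increments are bounded by constants $c_j$ has norm at least $t$ with probability at most $2\exp(-t^2/(2\sum_jc_j^2))$ (Pinelis, 1994). This proves the tail bound. The $\mathcal O^*$ bound follows by summing high moments over $k$. $\square$

Because the noise is bounded and the operators are Lipschitz, the iterates up to any fixed time are bounded by a constant that does not depend on the schedule.

### A.3. PROOF OF THEOREM 1

Here $u\equiv0$. Apply Lemma 1 to $(\hat X,\hat Y)$, and put
$$\Lambda_k=\Xi_{k_0}^{1/2}\prod_{j=k_0}^{k-1}(1-\mu\alpha_j/2)+\sigma\sqrt{\beta_k}.$$
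By (8), $\Lambda_{k+1}\ge(1-\mu\alpha_k/2)\Lambda_k$. By (5) and Lemma 4,
$$\|\Psi_{k+1}\|_{L^2}\le(1-\mu\alpha_k)\|\Psi_k\|_{L^2}+C\alpha_k\Lambda_k .$$
Induction gives $\|\Psi_k\|_{L^2}\le C\Lambda_k$, and (E) gives $\|N_k\|_{L^2}\le C\Lambda_k$. Adding $\|w_k\|_{L^2}$ and squaring proves the theorem. $\square$

## B. PROOFS FOR SECTION 4

### B.1. PROOF OF LEMMA 2

It suffices to prove the bound with exponent $-\varrho+C\delta$ for all small $\delta\le1/4$, where $C$ does not depend on $\delta$. Below, $s$ is large. The threshold for $s$ and all $o(1)$ terms are independent of the solution and of $R$.

Let $t$ be the first integer with $\mathcal T(s,t)\ge\delta\log s$. Then $\mathcal T(s,t)\le2\delta\log s$. Put $\bar r=R(s+\kappa)^{-\varrho}$ and $\varsigma=\min\{\frac12,p-q\}$.

**Step 1: a crude bound.** Since $uD\le\Psi$, (5) shows that $\Psi_k+\bar r$ grows by a factor at most $1+C\alpha_k$ per step. Together with (6), this gives
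$$\max_{s\le k\le t}N_k\le s^{C\delta}(N_s+\bar r).\tag{15}$$

**Step 2: slow averaging reduces the disagreement.** Let $\tau$ be the largest integer in $[s,t]$ with $\prod_{j=s}^{\tau-1}(1-\theta_j)\ge s^{-1/2}$. The interval $[s,\tau)$ is short, so $\mathcal E=0$ gives
$$\sum_{k=s}^{\tau}\alpha_ku_k=o(\log s).\tag{16}$$
For $\tau<k\le t$, unroll (7) and use $\sum_j\theta_j\prod_{j<i<k}(1-\theta_i)\le1$. With $\mathcal T=\mathcal T(s,t)$, inequality (15) yields
$$D_k\le\Phi_k\le e^{C\mathcal T}\Big[s^{-1/2}\Phi_s+C(1+\mathcal T)\big(\varepsilon_s\max_{s\le j\le t}N_j+\bar r\big)\Big]\le s^{C\delta}\big(s^{-\varsigma}N_s+\bar r\big).\tag{17}$$

**Step 3: contraction over the window.** In (5), use $D_k\le\Psi_k$ for $k\le\tau$, and use (17) for $k>\tau$. By (16), the additional growth factor is $s^{o(1)}$. Hence, for $s\le k\le t$,
$$\Psi_k\le s^{o(1)}e^{-\mu\mathcal T(s,k)}N_s+s^{C\delta}\big(s^{-\varsigma}N_s+\bar r\big).$$
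By (E), a bound of the same form holds for $N_k$.

Let $\tilde N_k=(k+\kappa)^\varrho N_k$. Condition (8) gives $(t+\kappa)/(s+\kappa)\le e^{\mu\mathcal T(s,t)/2}$. Therefore
$$\tilde N_t\le\big(s^{o(1)-\mu\delta/2}+s^{C\delta-\varsigma}\big)\tilde N_s+s^{C\delta}R\le\tfrac12\tilde N_s+s^{C\delta}R,$$
provided $C\delta<\varsigma$ and $s$ is large.

Iterating over consecutive windows $s_0<s_1<\cdots$ gives $\tilde N_{s_j}\le\tilde N_{s_0}+2s_j^{C\delta}R$. Inequality (15) covers the times inside each window. On the fixed interval $[k_0,s_0]$, Lipschitz continuity gives $N_k\le C_\delta(N_{k_0}+R)$. $\square$

### B.2. PROOF OF THEOREM 2

(a) Apply Lemma 2 pathwise to the solution from Lemma 4. Take any $\varrho\in[0,q/2)$ and $R=\sup_k(k+\kappa)^\varrho r_k$. This $R$ has finite moments of all orders, and (a) follows.

(b) Write $A$ in blocks $A_{ij}$. We first check that the linear problem $z\mapsto Az$ satisfies Assumptions 1-2 with the same constants.

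Its operators are the limits of $(f,g)(tz)/t$ as $t\downarrow0$, so they are $L$-Lipschitz. Assumption 2 at $x=0$ gives $\langle y,A_{22}y\rangle\le-\lambda_g\|y\|^2$. The identity $g(tx,y^*(tx))=0$ then gives $y^*(tx)/t\to-A_{22}^{-1}A_{21}x$. The remaining inequalities pass to the limit.

Let $\zeta_{k,i}$ solve (1) for this linear problem, starting from zero and using the noise of agent $i$. The average $\bar\zeta_k$ does not depend on the schedule.

Mixing preserves averages. Hence $(\bar x_k,\bar y_k)-\bar\zeta_k$ solves (4) for the linear problem with $n=1$ and $\theta=\eta=0$. By Assumption 5 and part (a), its perturbations satisfy
$$r_k\le CL_2(\|X_k\|^2+\|Y_k\|^2)=\mathcal O^*(k^{-q}).$$
Lemma 2 now gives
$$(\bar x_k,\bar y_k)-\bar\zeta_k=\mathcal O^*(k^{-q}).\tag{18}$$
Applying (18) to both schedules proves (b).

(c) The $\zeta_{k,i}$ are independent, identically distributed and centered. So the slow component of $\bar\zeta_k$ has $L^2$ norm exactly $n^{-1/2}$ times that of the slow component of $\zeta_{k,1}$. Apply (18) once to the network and once to a single agent. $\square$

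## C. PROOFS FOR SECTION 5

### C.1. PROOF OF LEMMA 3

**Step 1: choosing an interval.** Fix an integer $\ell>2\chi/(p-q)$. Assign step $k$ the cost $\alpha_k-\log(1-\theta_k)$. For infinitely many $s$, some interval $[s,t)$ has cost at most $\log s$ and satisfies $\sum\alpha_ku_k\ge\frac{\mathcal E}2\log s$. Since $\alpha_k\ge a/(k+\kappa)$, we have $t\le s^{2+1/a}$ for large $s$.

Delete the at most $\ell$ steps at which the running cost reaches a new multiple of $(\log s)/\ell$. These steps contribute $o(1)$ to $\sum\alpha_ku_k$, and at most $\ell+1$ intervals remain. One of them, $[s',t')$, satisfies
$$\sum_{k=s'}^{t'-1}\big(\alpha_k-\log(1-\theta_k)\big)\le\frac{\log s}\ell,\qquad\sum_{k=s'}^{t'-1}\alpha_ku_k\ge\frac{\mathcal E}{5\ell}\log s.\tag{19}$$
Put $\vartheta_k=-\chi\log(1-\theta_k)$ and $B=s^{\chi/\ell}$. On this interval $\sum\vartheta_k\le\log B$. By the choice of $\ell$,
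$$\varepsilon_sB^2\log s\to0.\tag{20}$$
In the rest of the proof $\rho$ is fixed, $s\to\infty$, and $C$ may depend on $\rho$.

**Step 2: the response to one noise variable.** Let $v_k,w_k$ be the coefficients of $\xi^{(1)}_{s',1}$ in $(X_k^{(1)})^\perp$ and $Y_k^\perp$. With $\mathbf e_1$ the first coordinate vector of $\mathbb R^n$, we have $v_{s'+1}=\alpha_{s'}P_{s'}\mathbf e_1^\perp$ and $w_{s'+1}=0$. Afterwards,
$$v_{k+1}=P_k\big((1+\alpha_k(\rho-2\lambda))v_k-\alpha_k\rho w_k\big),\qquad w_{k+1}=Q_k\big((1-\beta_k)w_k+\beta_kv_k\big).$$
Let $R_k=\|w_k\|/\|v_k\|$ and $G_k=e^{-\vartheta_k}\big[1+\alpha_k(\rho(1-R_k)-2\lambda)\big]$. As long as $G_k>0$, Assumption 4 and $\nu_k\le\eta_k$ give
$$\|v_{k+1}\|\ge G_k\|v_k\|,\qquad G_kR_{k+1}\le(1-\nu_k)\big((1-\beta_k)R_k+\beta_k\big).\tag{21}$$

We claim that, for $s'<k\le t'$,
$$R_k\le b_k:=2\exp\Big(\sum_{s'<j<k}\vartheta_j\Big)\le2B .$$
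Suppose this holds at $k<t'$. By (20), the bracket in $G_k$ is at least $1-C\alpha_kB\ge1-\beta_k/2$. Also $(1-\beta_k)b_k+\beta_k\le(1-\beta_k/2)b_k$, because $b_k\ge2$. So (21) proves the claim at $k+1$.

**Step 3: comparison with the exposure.** We have $G_k\ge1-\vartheta_k-C\alpha_kB$. By (2),
$$1-u_{k+1}=(1-\nu_k)\big((1-\beta_k)(1-u_k)+\beta_k\big).$$
Let $z_k=(R_k-1+u_k)_+$, so that $z_{s'+1}=0$. Subtracting the last identity from (21) and using $R_{k+1}\le2B$ gives
$$z_{k+1}\le(1-\beta_k)z_k+2B(\vartheta_k+C\alpha_kB).$$
Summing over $s'<k<t'$ yields $\sum\beta_kz_k\le CB^2\log s$. Hence $\sum\alpha_kz_k=o(1)$ by (20).

**Step 4: amplification.** Since $1-R_k\ge u_k-z_k$,
$$\log G_k\ge-\vartheta_k+\alpha_k(\rho u_k-\rho z_k-2\lambda)-C\alpha_k^2B^2 .$$
The last terms sum to $o(1)$ by (20). From (19) and (21),
$$\log\frac{\|v_{t'}\|}{\|v_{s'+1}\|}\ge\Big(\frac{\rho\mathcal E}{5\ell}-\chi-2\lambda\Big)\log s-o(1).$$
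Finally, $\|v_{s'+1}\|\ge\alpha_{s'}B^{-1}\|\mathbf e_1^\perp\|\ge s^{-C'}$, where $C'$ does not depend on $\rho$. Since $t'\le s^{2+1/a}$, a large enough $\rho$ gives $\|v_{t'}\|\ge(t')^m$. $\square$

### C.2. PROOF OF THEOREM 3

Let $\xi$ be uniform on $[-1,1]$ and independent of a random vector $W$, and let $v\ne0$ be deterministic. Given $W$, the values of $\xi$ with $\|\xi v+W\|\le R$ form an interval of length at most $2R/\|v\|$. Thus
$$\mathbb P(\|\xi v+W\|\le R)\le R/\|v\|.\tag{22}$$

Apply Lemma 3 with $m+3$ in place of $m$. By (22), $\mathbb P(\|X_t^{(1)}\|\le t^{m+2})\le1/t$ for infinitely many $t$. So, almost surely, $\|X_t^{(1)}\|>t^{m+2}$ infinitely often.

At all large such times, the bound $\varphi(z)\ge|z|-1$ gives
$$\bar x^{(2)}_{t+1}-(1-2\lambda\alpha_t)\bar x^{(2)}_t=\frac{2\lambda\alpha_t}n\sum_i\varphi(x^{(1)}_{t,i})\ge2\lambda\alpha_t\Big(\frac{\|X_t^{(1)}\|}{\sqrt n}-1\Big)\ge ct^{m+1}$$
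for a constant $c>0$. Hence $|\bar x^{(2)}_t|$ or $|\bar x^{(2)}_{t+1}|$ is at least $ct^{m+1}/2$. $\square$

### C.3. PROOF OF COROLLARY 1

For these schedules, $[s,t)$ is short exactly when it contains no averaging of $x$ and $\mathcal T(s,t)\le\log s$.

(a) If $\gamma_x\le p$, a short interval starting at $s$ has at most $\lceil s^p\rceil$ steps. Then $\mathcal T(s,t)\le2a$, so $\mathcal E=0$.

Suppose $\gamma_y>q$. By (2), $\beta_ku_k\le u_k-u_{k+1}+\eta_k$. Since $\varepsilon_k$ decreases,
$$\sum_{k=s}^{t-1}\alpha_ku_k\le\varepsilon_s+\sum_{k=s}^{t-1}\varepsilon_k\eta_k .$$
Consecutive averaging times $j<j'$ of $y$ satisfy $\mathcal T(j,j')\ge c\,\alpha_jj^{\min\{\gamma_y,1\}}$, so $\varepsilon_j=o(\mathcal T(j,j'))$. The right side is therefore at most $2\varepsilon_s+o(\mathcal T(s,t))$, and $\mathcal E=0$.

Finally, suppose $\gamma_x>p$ and $\gamma_y\le q$. The first condition gives short intervals with $s\to\infty$ and $\mathcal T(s,t)\ge c\log s$. The second gives $\sum\beta_k\le2b$ between consecutive averagings of $y$. Thus $u_k\ge e^{-4b}$ on such an interval, except for an initial part on which $\sum\alpha_k=o(1)$. Hence $\mathcal E>0$.

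(b) Here $u_k=1$ at every step of a short interval except possibly the first. So $\sum\alpha_ku_k=\mathcal T(s,t)+o(1)$. If $\mathcal T(t_j,t_{j+1})=o(\log t_j)$, this is $o(\log s)$. Otherwise, short intervals starting at $s=t_j+1$ give $\mathcal E>0$. $\square$

## D. PROOFS FOR SECTION 6

### D.1. AN INTERMEDIATE LEMMA

Under a server schedule and without noise, an agent's deviation from the average obeys
$$\begin{aligned}x_{k+1}&=(1-\theta_k)\big(x_k+\alpha_k(A_{11}x_k+A_{12}y_k)\big),\\ y_{k+1}&=(1-\eta_k)\big(y_k+\beta_k(A_{21}x_k+A_{22}y_k)\big).\end{aligned}\tag{23}$$
Call $\sum\beta_k$ the *fast length* of an interval.

**Lemma 5.** *Let $q<p<1$ and $\theta_k,\eta_k\in\{0,1\}$. Fix $\ell\ge1$, and let $[s,t)$ have fast length at most $\ell+1$. Put $\varepsilon=\varepsilon_s$ and $N=\|x_s\|+\|y_s\|$. The following hold as $s\to\infty$, uniformly in the schedule. The constant $C$ is independent of $\ell$, while the $o$ and $\mathcal O$ terms may depend on it.*

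*(i) For $s\le k\le t$, $\ \|y_k\|\le\prod_{j=s}^{k-1}(1-\lambda_g\beta_j/2)\,\|y_s\|+C\|x_s\|+o(N)$.*

*(ii) Suppose $\theta\equiv0$ on $[s,t)$. Cut the interval after each step with $\eta_k=1$, and let $K_1,\dots,K_m$ be the fast lengths of the pieces. Then*
$$\big\|x_t-e^{\varepsilon K_mM(K_m)}\cdots e^{\varepsilon K_1M(K_1)}x_s\big\|\le C\varepsilon\|y_s\|+o(\varepsilon N).$$

*(iii) If $\theta_k=1$ for some $k\in[s,t)$, then $\|x_t\|\le C\varepsilon\|y_s\|+\mathcal O(\varepsilon)\|x_s\|+o(\varepsilon N)$.*

*Proof.* We have $t-s=\mathcal O(s^q)=o(s)$, so $\alpha_k=\varepsilon\beta_k(1+o(1))$ on the interval. By Gronwall's inequality, all iterates are $\mathcal O(N)$. The local increments of $x$ therefore total $\mathcal O(\varepsilon N)$, and $\|x_k\|\le\|x_s\|+o(N)$.

Part (i) follows from $\|I+\beta_kA_{22}\|\le1-\lambda_g\beta_k/2$. For (iii), sum the increments of $x$ after its last reset, using (i) and
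$$\sum_k\beta_k\prod_{j=s}^{k-1}(1-\lambda_g\beta_j/2)\le2/\lambda_g.\tag{24}$$

For (ii), put $G(\tau)=\int_0^\tau e^{rA_{22}}dr$. In a piece starting at $k'$, let $\tau_k=\sum_{j=k'}^{k-1}\beta_j$. Telescoping gives
$$\sum_{j=k'}^{k-1}\beta_j\prod_{i=j+1}^{k-1}(I+\beta_iA_{22})=A_{22}^{-1}\Big(\prod_{i=k'}^{k-1}(I+\beta_iA_{22})-I\Big)=G(\tau_k)+\mathcal O(\beta_s).$$
Since $x_j=x_s+o(N)$, we get $y_k=G(\tau_k)A_{21}x_s+\tilde y_k+o(N)$. Here $\tilde y_k$ is the free evolution of $y_s$, which vanishes after the first piece. By (24), $\sum\beta_k\|\tilde y_k\|\le C\|y_s\|$.

Over a piece of fast length $K$,
$$\sum\beta_kG(\tau_k)=\int_0^K(K-r)e^{rA_{22}}dr+\mathcal O(\beta_sK).$$
Summing the increments of $x$ gives $x_t=\big(I+\varepsilon\sum_jK_jM(K_j)\big)x_s$, up to the stated error. This matrix differs from the product of exponentials by $\mathcal O(\varepsilon^2)$. $\square$

### D.2. PROOF OF THEOREM 4

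(a) For fixed noise, the iterates are affine in each $\theta_k$ and each $\eta_k$ separately. Their mean square is therefore separately convex, so it suffices to treat $\theta_k,\eta_k\in\{0,1\}$.

The network average follows a one-agent recursion. Theorem 1 and (8) bound its mean square by $C\beta_k$. By Lemma 4, it remains to bound (23) with added perturbations $\alpha_kd_k$ and $\beta_ke_k$, where $d_k,e_k$ have $L^2$ norm $\mathcal O(\sqrt{\beta_k})$.

Choose $0<c<-\Gamma$. Define $\|x\|_*=\sup e^{cT}\|\Pi x\|$, where the supremum runs over all products $\Pi$ of any duration $T\ge0$, including the identity. This is a finite norm, and $\|\Pi x\|_*\le e^{-cT}\|x\|_*$ for every product of duration $T$.

From a large time on, split the indices into blocks $[s_j,s_{j+1})$ with fast lengths in $[\ell,\ell+1]$. Write $\varepsilon=\varepsilon_{s_j}$. By Gronwall's inequality, the perturbations in one block contribute $\mathcal O(\beta_{s_j}^{1/2})$ to $y$ and $\mathcal O(\varepsilon\beta_{s_j}^{1/2})$ to $x$, in $L^2$. Also $\beta_{s_j}/\beta_{s_{j+1}}=1+o(\varepsilon)$, because $p<1$.

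Let $a_j$ and $b_j$ be the $L^2$ norms of $\|x_{s_j}\|_*$ and $\|y_{s_j}\|$, divided by $\beta_{s_j}^{1/2}$. For large $\ell$, and then large $s_j$, Lemma 5 gives
$$a_{j+1}\le(1-c\ell\varepsilon/2)a_j+C_1\varepsilon b_j+\mathcal O(\varepsilon),\qquad b_{j+1}\le b_j/4+C_1a_j+\mathcal O(1),$$
with $C_1$ independent of $\ell$.

Fix $\ell$ so large that also $c\ell/2\ge2C_1^2+1$. Then the region $\{a_j\le\Lambda,\ b_j\le2C_1\Lambda\}$ is invariant for all large $\Lambda$. Gronwall's inequality extends the bound to the times inside each block. All constants are independent of the schedule.

(b) We use the theorem of Berger & Wang (1992). For a bounded set of matrices, it says that the limit of $\sup\|\Pi\|^{1/m}$ over products of $m$ factors equals the limit superior of the same expression with the norm replaced by the spectral radius.

For the set of products of duration one, this limit is $e^\Gamma>1$. So some product $\Pi=e^{t_mM(K_m)}\cdots e^{t_1M(K_1)}$ has spectral radius greater than one.

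Set $\theta\equiv0$ and repeat a cycle of $m$ phases forever. In phase $j$, average $y$ whenever the fast length since the last averaging reaches $K_j$. End the phase at the first averaging by which its steps $\alpha_k$ sum to at least $t_j$.

By Lemma 5(ii) with $y_s=0$, one period of phase $j$ multiplies $x$ by $I+\varepsilon K_jM(K_j)+o(\varepsilon)$. During that period $\sum\alpha_k=\varepsilon K_j(1+o(1))$. Hence the map $\Pi_i$ of the $i$-th cycle converges to $\Pi$.

Split $x=x^u+x^c$ according to the eigenvalues of $\Pi$ of modulus greater than one and at most one. For some $\delta>0$ and suitable norms on the two subspaces,
$$\|\Pi x^u\|\ge(1+3\delta)\|x^u\|,\qquad\|\Pi x^c\|\le(1+\delta)\|x^c\| .$$
For all $i\ge i_0$, with $i_0$ large, $\Pi_i$ therefore preserves the cone $\|x^c\|\le\|x^u\|$ and multiplies $\|x^u\|$ on this cone by at least $1+2\delta$. So the products $\Pi_i\cdots\Pi_{i_0}$ are unbounded, and they are unbounded on some coordinate vector.

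Consider that coordinate of agent 1's slow noise at the last step before cycle $i_0$. Its coefficient in agent 1's deviation is unbounded over time. By (22), for every $R$ the probability that the deviation always stays below $R$ is zero. $\square$
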